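# A SAMPLED SEQUENTIAL OPTIMALITY CONDITION FOR CONSTRAINED NONSMOOTH OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helou, Santos, and Simões proved, without any constraint qualification, that local minimizers of locally Lipschitz problems satisfy a sequential optimality condition called the $\epsilon$-ANOC. That condition involves all the gradients in a ball. We strengthen it: along suitable balls approaching the minimizer, the convex hull of $N$ Lagrangian gradients, taken at uniformly random points, nearly contains zero with a prescribed probability. For locally Lipschitz data in $\mathbb R^n$, a sample of size $O(\min\{\kappa^2,\sqrt n\,\kappa\})$ gives probability $1/2$, where $\kappa$ is the Lipschitz constant of the Lagrangian divided by the tolerance. This order is optimal for $n\ge2$ and large $\kappa$, and there is a planar problem for which no bounded sample size works. For semismooth data, $(1+o(1))\,n\ln(n/\beta)$ samples give probability $1-\beta\ge1/2$, whatever the tolerance and the multipliers, and the leading constant is optimal as $n\to\infty$. The results establish that the balls exist and do not provide an algorithm for locating them.

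**Key words.** nonsmooth optimization, sequential optimality condition, gradient sampling, random convex hull, Morse index

**AMS subject classifications.** 90C46, 90C30, 49J52, 60D05

## 1. Introduction.

This paper concerns the problem

$$\text{(P)}\qquad \min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)\le0,$$

with $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^p$ locally Lipschitz continuous. Equality constraints are treated in Remark 2.9.

Without a constraint qualification (CQ), a minimizer of (P) may have no Lagrange multiplier. Sequential optimality conditions ask instead for approximate multipliers at nearby points. In the smooth case, the best known are the approximate Karush–Kuhn–Tucker condition (AKKT) [2] and its complementary and positive refinements, CAKKT [3] and PAKKT [1]. Lipschitz versions based on limiting subgradients also exist [21]. They use subgradients at specially chosen points, typically kinks, which a numerical method seldom visits.

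Helou, Santos, and Simões [15] proposed a condition that uses only derivatives. Let $\mathcal G^g_\epsilon(x)$ be the closed convex hull of the gradients of $g$ over a full-measure subset of the ball $\mathcal B(x,\epsilon)$. A feasible point $x^*$ satisfies their *$\epsilon$-approximate nonsmooth optimality condition* ($\epsilon$-ANOC) if there are $x^k\to x^*$, $\epsilon_k\downarrow0$, and $\mu^k\in\mathbb R^p_+$ such that

$$\operatorname{dist}\Big(0,\ \mathcal G^f_{\epsilon_k}(x^k)+\sum_{i=1}^p\mu_i^k\mathcal G^{c_i}_{\epsilon_k}(x^k)\Big)\to0,\qquad \epsilon_k\|\mu^k\|_\infty\to0,\tag{1.1}$$

and $\mu^k_i=0$ whenever $c_i<0$ throughout $\mathcal B(x^k,\epsilon_k)$. Their main theorem [15, Theorem 2.7] states that every local minimizer of (P) satisfies the $\epsilon$-ANOC.

In computations, the sets in (1.1) are replaced by convex hulls of randomly sampled gradients [7, 8]. Condition (1.1) gives no bound on the sample size that this requires, because the gradients it uses may occur on a tiny fraction of the ball. Gebken [11, Appendix A] gives a function on $\mathbb R^{100}$ for which $200$ gradients, sampled around the minimizer itself, detect stationarity with probability below $10^{-13}$. The absence of a CQ adds a second difficulty, since the multipliers and the Lipschitz constant of the Lagrangian may diverge.

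We show that the centers $x^k$ can be chosen so that sampling succeeds, and we determine the sample size.

- Under exactly the hypotheses of [15, Theorem 2.7], $O(\min\{\kappa^2,\sqrt n\,\kappa\})$ Lagrangian gradients succeed with probability $1/2$. Here $\kappa$ is the ratio of the Lipschitz constant of the Lagrangian to the tolerance. For $n\ge2$ and $\kappa\ge64$, this is optimal up to an absolute factor.
- If the data are semismooth, the dependence on $\kappa$ disappears. The worst-case sample size for probability $1-\beta\ge1/2$ is then $(1+o(1))\,n\ln(n/\beta)$ as $n\to\infty$. Semismoothness cannot simply be omitted from this statement.

The new condition implies the $\epsilon$-ANOC, and the converse fails.

The closest earlier estimates concern samples from one fixed distribution in $\mathbb R^n$. Hayakawa [13] showed that the convex hull of $N$ bounded samples comes within $O(n/N)$ of the mean, which Lemma 2.4 improves to $O(\sqrt n/N)$ in the Euclidean norm. By Hayakawa, Lyons, and Oberhauser [14], $O(n^2)$ samples capture a centerpoint. For $N=n+1$, the optimal capture probability was conjectured in [6] and recently proved by Norin, as reported in [4]. That result is not used here. Work on Goldstein stationarity [9, 12, 18] addresses a different question, namely the number of adaptive oracle calls needed to find some approximately stationary point.

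Section 2 introduces the sampled condition and proves that it is necessary. Section 3 relates it to the smooth sequential conditions. Section 4 proves the lower bounds, and section 5 concludes.

We use the following notation:

- $\|\cdot\|$ is the Euclidean norm, and $\mathcal B(x,\epsilon)$ is a closed ball.
- $v_+$ is the componentwise positive part of $v$, and $e_i$ is a coordinate vector.
- $\mathcal L(y,\mu)=f(y)+\mu^Tc(y)$, and $\nabla\mathcal L$ is its gradient in $y$.
- $1_P$ is the indicator function of the set $P$.

## 2. Establishing a sampled necessary optimality condition.

Let $y^1,\dots,y^N$ be independent and uniform on $\mathcal B(x,\epsilon)$. By Rademacher's theorem, $f$ and $c$ are almost surely differentiable at these points. Define

$$\pi_N(x,\epsilon,\mu;\eta):=\Pr\Big[\operatorname{dist}\big(0,\operatorname{conv}\{\nabla\mathcal L(y^j,\mu)\}_{j=1}^N\big)\le\eta\Big].$$

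This probability is nondecreasing in $N$. We omit $\mu$ for unconstrained problems.

DEFINITION 2.1 (admissible sequence). *A sequence $(x^k,\epsilon_k,\mu^k)$, with $\epsilon_k>0$ and $\mu^k\in\mathbb R^p_+$, is admissible for a feasible point $x^*$ if*

$$x^k\to x^*,\qquad\epsilon_k\downarrow0,\qquad\epsilon_k\|\mu^k\|_\infty\to0,\qquad(\mu^k)^Tc(x^k)\to0,$$

*and $c_i>0$ throughout $\mathcal B(x^k,\epsilon_k)$ whenever $\mu_i^k>0$.*

DEFINITION 2.2 (sampled $\epsilon$-ANOC). *A feasible point $x^*$ satisfies the sampled $\epsilon$-ANOC, with sample sizes $N_k$ and confidence $q>0$, if there are an admissible sequence and tolerances $\eta_k\downarrow0$ such that $\pi_{N_k}(x^k,\epsilon_k,\mu^k;\eta_k)\ge q$ for all $k$.*

Almost surely, every convex combination of the sampled gradients belongs to the set in (1.1). Hence the sampled $\epsilon$-ANOC implies the $\epsilon$-ANOC.

The second part of the main theorem uses the following hypothesis.

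*Assumption* 2.3. For every $z$ near $x^*$, each $F\in\{f,c_1,\dots,c_p\}$ satisfies

$$F(y)-F(z)-\nabla F(y)^T(y-z)\le o(\|y-z\|)\quad\text{as }y\to z\text{ outside a null set}.\tag{2.1}$$

Semismooth functions [22, 24] satisfy (2.1). They include convex functions, piecewise $C^1$ functions, and all locally Lipschitz semialgebraic functions [5]. Property (2.1) is preserved by nonnegative linear combinations.

Four lemmas precede the theorem. The first uses a leave-one-out argument of the kind familiar from regularized risk minimization [17].

LEMMA 2.4. *Let $g_1,\dots,g_N\in\mathbb R^n$ be independent and identically distributed, with $\mathbb Eg_j=0$ and $\|g_j\|\le1$. With probability at least $1/2$,*

$$\operatorname{dist}(0,\operatorname{conv}\{g_j\})\le\min\big\{\sqrt{2/N},\ 100\sqrt n/N\big\}.$$

*Proof.* If $N\le5000n$, the minimum is the first term. The claim then follows from Markov's inequality, since the sample mean has second moment at most $1/N$. Assume $N>5000n$.

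Put $\sigma(t)=1/(1+e^{-t})$ and $b(t)=(\sigma(t)-\frac12)t\ge0$. Let $\theta$ minimize

$$J(\theta)=\tfrac12\|\theta\|^2+\sum_j\ln\big(1+e^{\theta^Tg_j}\big),$$

and let $\theta^i$ minimize the same function without its $i$th summand. Write $t_i=\theta^Tg_i$, $s_i=(\theta^i)^Tg_i$, and $H=\nabla^2J(\theta)=I+\sum_j\sigma'(t_j)g_jg_j^T$. Independence gives $\mathbb Es_i=0$.

Let $H_i\succeq I$ be the average of $\nabla^2J$ over the segment $[\theta,\theta^i]$. Then

$$H_i(\theta^i-\theta)=\nabla J(\theta^i)=\sigma(s_i)g_i.$$

Thus $\|\theta^i-\theta\|\le1$ and $s_i-t_i=\sigma(s_i)g_i^TH_i^{-1}g_i\in[0,1]$. Both $\ln\sigma$ and $\ln\sigma'$ are $1$-Lipschitz, so $H_i\succeq H/e$ and $\sigma(s_i)\le e\sigma(t_i)=e(1+e^{t_i})\sigma'(t_i)$. Since $b(t)\ge1$ for $t\ge3$, and $e^2(1+e^3)<156$, we obtain in all cases

$$s_i-t_i\le b(t_i)+156\,\sigma'(t_i)\,g_i^TH^{-1}g_i.$$

Moreover, $\sum_i\sigma'(t_i)g_i^TH^{-1}g_i=\operatorname{tr}(I-H^{-1})\le n$.

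Set $B=\sum_ib(t_i)$. The equation $\theta=-\sum_i\sigma(t_i)g_i$ gives $\|\theta\|^2+B=-\frac12\sum_it_i$. Therefore

$$\mathbb E(\|\theta\|^2+B)=\tfrac12\mathbb E\sum_i(s_i-t_i)\le\tfrac12\mathbb EB+78n.$$

With probability at least $1/2$, we thus have $\|\theta\|^2+B/2\le156n$. Considering $t\ge-1$ and $t<-1$ separately shows that $\sigma+b\ge1/4$. On this event, $W:=\sum_i\sigma(t_i)\ge N/4-312n\ge N/8$. The point $-\theta/W$ lies in $\operatorname{conv}\{g_j\}$ and has norm at most $8\sqrt{156n}/N\le100\sqrt n/N$. □

For semismooth data we use a min–max argument over sampling distributions. It produces a critical point of low Morse index, and the next lemma describes such points.

Let $V$ be a finite set and $\mathcal A$ a family of subsets of $V$ that is closed under taking supersets. Let $X_v$, $v\in V$, be independent Poisson variables with means $w_v$. Put

$$S=\{v:X_v\ge1\},\qquad Q(w)=\Pr[S\notin\mathcal A].$$

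For a bounded function $F$ of $X$, write $D_vF=F(X+e_v)-F(X)$. For positive means, we use the Mecke formula, the differentiation formula, and the Poincaré inequality [19]:

$$\mathbb E[X_vF(X-e_v)]=w_v\mathbb EF,\qquad \frac{\partial\,\mathbb EF}{\partial w_v}=\mathbb ED_vF=\mathbb E\Big[\Big(\frac{X_v}{w_v}-1\Big)F\Big],\tag{2.2}$$

$$\operatorname{Var}F\le\sum_vw_v\,\mathbb E(D_vF)^2.\tag{2.3}$$

We also use the following inequality for independent symmetric random matrices with finite exponential moments [25, Lemma 3.4]:

$$\mathbb E\operatorname{tr}\exp\sum_vM_v\le\operatorname{tr}\exp\sum_v\ln\mathbb Ee^{M_v}.\tag{2.4}$$

LEMMA 2.5. *For every $\delta\in(0,1)$ there is $a_0$, depending only on $\delta$, with the following property. Suppose that $w>0$, that $\partial Q/\partial w_v=-\alpha$ at $w$ for all $v$, and that $\nabla^2Q(w)$ has at most $m\ge1$ positive eigenvalues. Put $t=\sum_vw_v$ and $a=t/m$. If $a\ge\max\{a_0,\ln m\}$, then $\alpha\le e^{-(1-\delta)a}$.*

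*Proof.* We may assume $\alpha\ge e^{-a}$. Fix $s>0$, $\Lambda>1$, and $\gamma>0$, depending only on $\delta$, such that

$$(1-e^{-s})(1-1/\Lambda)-\gamma(6+4\Lambda)>1-\delta.\tag{2.5}$$

All $o(\cdot)$ terms refer to $a\to\infty$ and are uniform in the remaining data. We work in $L^2(w)$, with $\langle\varphi,\psi\rangle_w=\sum_vw_v\varphi(v)\psi(v)$. A kernel $K$ acts by $(K\varphi)(u)=\sum_vK(u,v)\varphi(v)w_v$ and has trace $\sum_uw_uK(u,u)$.

*Step 1: the pivotal set is close to a subspace of dimension at most $m$.* Let

$$P=\{u:\ S\notin\mathcal A,\ S\cup\{u\}\in\mathcal A\}.$$

By (2.2), $\Pr[u\in P]=\alpha$ for all $u$, and $H=\nabla^2Q(w)$ satisfies

$$H(u,v)=\mathbb E[1_P(u)(1-X_v/w_v)]=B(u,v)-G(u,v),\tag{2.6}$$

where

$$B(u,v)=\Pr[u,v\in P],\qquad G(u,v)=\Pr[S\cup\{u\}\notin\mathcal A,\ S\cup\{v\}\notin\mathcal A,\ S\cup\{u,v\}\in\mathcal A].$$

The second expression in (2.6) is the expansion of $\mathbb ED_uD_v1_{\{S\notin\mathcal A\}}$. Note that $B\succeq0$ and $G(u,u)=0$.

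Let $P'=\{u:X_u=1,\ S\in\mathcal A,\ S\setminus\{u\}\notin\mathcal A\}$. The Mecke formula gives $\Pr[u\in P']=\alpha w_u$ and, for $u\ne v$, $\Pr[u,v\in P']=w_uw_vG(u,v)$. Hence

$$0\le\mathbb E\Big(\sum_{u\in P'}\varphi(u)\Big)^2=\alpha\|\varphi\|_w^2+\langle\varphi,G\varphi\rangle_w,$$

so all eigenvalues of $G$ are at least $-\alpha$. Since $G\succeq-H$, at most $m$ of them are negative. Since $\operatorname{tr}G=0$, the positive ones sum to at most $\alpha m$. In particular, $G$ has trace norm at most $2\alpha m$.

Let $\Pi$ be the orthogonal projection onto the positive eigenspace of $H$. Its kernel is $\Pi(u,v)=\phi(u)^T\phi(v)$, where the components of $\phi$ form an orthonormal basis of that space. Then

$$\mathbb E\|1_P-\Pi1_P\|_w^2=\operatorname{tr}(I-\Pi)H+\operatorname{tr}(I-\Pi)G\le\alpha m.\tag{2.7}$$

*Step 2: a short description of $P$.* We use Maurey's empirical method. Let $M=\lceil m\sqrt a\,\rceil$, and draw $Y_1,\dots,Y_M$ from the law $w/t$, independently of each other and of $X$. Put

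$$Z_k=1_P(Y_k),\qquad g=\frac tM\sum_kZ_k\,\Pi(Y_k,\cdot).$$

Given $X$, the function $g$ has mean $\Pi1_P$ and variance at most $(t/M)\sum_{u\in P}w_u\Pi(u,u)$. This bound is at most $tm/M$ and has expectation at most $\alpha tm/M$. With (2.7), we get

$$\mathbb E\|g-1_P\|_w^2=o(\alpha t),\qquad\mathbb E\|g\|_w^2\le2\alpha t,\qquad\mathbb E[\|g\|_w^2\mid X]\le2t.\tag{2.8}$$

We next bound the conditional entropy $\mathsf H(Z\mid Y)$. Regard $b_u=1_P(u)$ as a vector of norm $\sqrt\alpha$ in the space of square-integrable functions of $X$. The variables $(\Pi1_P)(u)$, $u\in V$, lie in one subspace $\mathcal E$ of dimension at most $m$. If $d(u)$ is the distance from $b_u$ to $\mathcal E$, then (2.7) gives $\mathbb Ed(Y_k)^2\le\alpha/a$.

For fixed $Y$, apply the Gram–Schmidt process to $b_{Y_1},\dots,b_{Y_M}$. Let $r_k$ be the norm of the $k$th residual and $\xi_k$ its normalization, with $\xi_k=0$ if $r_k=0$. Then

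$$r_k=\langle b_{Y_k},\xi_k\rangle\le\sqrt\alpha\,\|\operatorname{proj}_{\mathcal E}\xi_k\|+d(Y_k),\qquad\sum_k\|\operatorname{proj}_{\mathcal E}\xi_k\|^2\le m.$$

Minkowski's inequality yields

$$\mathbb E\sum_kr_k^2\le R:=\big(\sqrt{\alpha m}+\sqrt{\alpha M/a}\,\big)^2=(1+o(1))\alpha m.$$

Let $q_k=\Pr[Z_k=1\mid Y,Z_1,\dots,Z_{k-1}]$. Conditional expectation is at least as accurate as linear prediction, so $\mathbb Eq_k(1-q_k)\le\mathbb Er_k^2$.

Put $\omega(y)=y(2+\ln(1/y))$, which is concave and increasing on $[0,1]$. The entropy of a bit with mean $q$ is at most $\omega(q(1-q))$, because $q^2\ln\frac1q+(1-q)^2\ln\frac1{1-q}\le2q(1-q)$. The chain rule and Jensen's inequality give, for large $a$,

$$\mathsf H(Z\mid Y)\le M\omega(R/M)\le R\big(2+\ln(2\sqrt a)+\ln(1/\alpha)\big)=\alpha m\ln(1/\alpha)+o(\alpha t).\tag{2.9}$$

The last equality uses $\ln(1/\alpha)\le a$.

*Step 3: a lower bound on the same entropy.* For any real numbers $\psi_v=\psi_v(Y,Z)$, we have the Donsker–Varadhan bound

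$$\mathbb E\sum_v\big[\psi_vX_v-w_v(e^{\psi_v}-1)\big]\le\mathsf H(Z\mid Y).\tag{2.10}$$

To verify it, fix $Y$, and let $E_z$ be the exponential of the sum with $Z$ replaced by a constant $z$. Then $\mathbb EE_z=1$. With $\varrho(z)=\Pr[Z=z\mid Y]$, we get $\mathbb E[\varrho(Z)E_Z]\le\sum_z\varrho(z)\mathbb EE_z=1$. Jensen's inequality gives (2.10).

Let $\lambda=\Lambda/a\le1$ and $V_0=\{v:\Pi(v,v)\le\lambda\}$. Since $\operatorname{tr}\Pi\le m$, the mass $t_0=\sum_{v\in V_0}w_v$ is at least $(1-1/\Lambda)t$. Take $\psi_v=-sg(v)-\gamma g(v)^2$ on $V_0$ and $\psi_v=0$ elsewhere. With $\chi(y)=e^{-sy-\gamma y^2}-1+sy$, inequality (2.10) becomes

$$\mathsf H(Z\mid Y)\ge s\,\mathbb E\sum_{V_0}g(v)(w_v-X_v)-\mathbb E\sum_{V_0}w_v\chi(g(v))-\gamma\,\mathbb E\sum_{V_0}X_vg(v)^2.\tag{2.11}$$

We estimate the three expectations in turn.

Let $J$ be multiplication by $1_{V_0}$. By (2.6), the first expectation equals $\operatorname{tr}(J\Pi H)$. By Step 1 and the Cauchy–Schwarz inequality,

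$$\operatorname{tr}(J\Pi H)=\mathbb E\langle J1_P,\Pi1_P\rangle_w-\operatorname{tr}(J\Pi G)\ge\alpha t_0-\alpha\sqrt{tm}-2\alpha m=\alpha t_0-o(\alpha t).$$

For the second, $\chi(0)=\chi'(0)=0$ and $\chi''$ is bounded. Thus, for some $C=C(s,\gamma)$,

$$\chi(g)\le\chi(1)1_P+C\,1_P|g-1_P|+C(g-1_P)^2.$$

By (2.8), the second expectation is at most $(e^{-s}-1+s)\alpha t_0+o(\alpha t)$.

For the third, let $\Gamma$ be the largest eigenvalue of $\sum_{V_0}X_v\phi(v)\phi(v)^T$. Since $g$ lies in the range of $\Pi$, we have $\sum_{V_0}X_vg(v)^2\le\Gamma\|g\|_w^2$. For $v\in V_0$ and $M_v=X_v\phi(v)\phi(v)^T/\lambda$,

$$\ln\mathbb Ee^{M_v}=w_v\big(e^{\phi(v)\phi(v)^T/\lambda}-I\big)\preceq2w_v\phi(v)\phi(v)^T/\lambda.$$

So (2.4) gives $\mathbb Ee^{\Gamma/\lambda}\le me^{2/\lambda}$. As $y_+\le e^{y/\lambda}$ and $a\ge\ln m$,

$$\mathbb E(\Gamma-2-2\Lambda)_+\le me^{-2a}\le e^{-a}\le\alpha.$$

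By (2.8), the third expectation is at most $(2+2\Lambda)2\alpha t+2\alpha t=(6+4\Lambda)\alpha t$.

Insert these estimates and (2.9) into (2.11), and divide by $\alpha t$. This gives

$$\frac{\ln(1/\alpha)}a\ge(1-e^{-s})(1-1/\Lambda)-\gamma(6+4\Lambda)-o(1).$$

The result follows from (2.5). □

The next lemma relies on the classical principle that a min–max over $n$-parameter families is attained at a critical point of index at most $n$ [20].

LEMMA 2.6. *For every $\theta\in(0,1)$ there is $C_\theta$, depending only on $\theta$, with the following property. Let $V\subset\mathbb R^n$ be finite, and let $\nu(x)$ be a probability vector on $V$ that depends continuously on $x\in\mathcal B(z,r)$. Suppose that $v^T(x-z)>0$ whenever $\|x-z\|=r$ and $\nu_v(x)>0$. If $\beta\in(0,1/2]$ and*

$$N\ge N_\theta(n,\beta):=(n+1)\Big[(1+\theta)\ln\frac{n+1}\beta+C_\theta\Big],\tag{2.12}$$

*then, for some $x\in\mathcal B(z,r)$, the convex hull of $N$ independent samples from $\nu(x)$ contains $0$ with probability at least $1-\beta$.*

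*Proof.* Let $\mathcal A=\{S\subset V:0\in\operatorname{conv}S\}$. On the unit sphere $\Sigma$ of $\mathbb R^V$, define the smooth function $\Phi_t(s)=1-Q(ts^2)$, where $t>0$ and $s^2=(s_v^2)_v$. Set

$$\varphi(t)=\inf_h\ \max_{x\in\mathcal B(z,r)}\Phi_t(h(x)).$$

The infimum is over continuous maps $h:\mathcal B(z,r)\to\Sigma$ that agree with $\sqrt\nu$ on the boundary. By hypothesis, $\Phi_t\circ h=0$ on the boundary. The function $\varphi$ is continuous, since $\Phi_t$ is continuous in $t$ uniformly on $\Sigma$.

For each $h$, the field $x\mapsto\sum_vh_v(x)^2v$ points outward on the boundary, so it has a zero by Brouwer's theorem. Thus the image of $h$ meets the compact set $\Sigma_0=\{s\in\Sigma:\sum_vs_v^2v=0\}$. On $\Sigma_0$, the functions $\Phi_t$ are positive and increase to $1$ as $t\to\infty$, uniformly by Dini's theorem. Hence $\varphi(t)>0$ and $\varphi(t)\to1$.

We claim that $\Phi_t$ has a critical point at level $\varphi(t)$ whose Hessian has at most $n$ negative eigenvalues. Approximate $\Phi_t$ in $C^2$ by a Morse function $\tilde\Phi$, closely enough that its min–max level $\tilde\varphi$ exceeds its values on the image of the boundary. Suppose that no critical point at level $\tilde\varphi$ has index at most $n$. For small $\zeta>0$, the set $\{\tilde\Phi\le\tilde\varphi+\zeta\}$ then deformation retracts onto $\{\tilde\Phi\le\tilde\varphi-\zeta\}$ with only cells of dimension at least $n+1$ attached [23, section 3]. A nearly optimal $h$ can therefore be deformed into $\{\tilde\Phi\le\tilde\varphi-\zeta\}$ with its boundary values fixed. This contradicts the definition of $\tilde\varphi$. Letting $\tilde\Phi\to\Phi_t$ and using compactness proves the claim.

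Let $W$ be the support of this critical point. Within the subsphere supported on $W$, the map $s\mapsto w=ts^2$ is a local diffeomorphism onto $\{w\in\mathbb R^W:w>0,\ \sum_vw_v=t\}$. Hence the derivatives $\partial Q/\partial w_v$, $v\in W$, have a common value $-\alpha$. The Hessian of $Q$ has at most $n$ positive eigenvalues on a hyperplane of $\mathbb R^W$, and so at most $m:=n+1$ on $\mathbb R^W$. Apply (2.3) and Lemma 2.5 on $W$, with $\delta=\theta/6$. For $t\ge m\max\{a_0,\ln m\}$, they give

$$\varphi(t)(1-\varphi(t))\le\alpha t\le te^{-(1-\delta)t/m}.\tag{2.13}$$

Let $\ell=\ln(m/\beta)+\ell_0$ and $t_1=(1+\theta/2)m\ell$, where $\ell_0$ is large in terms of $\theta$ alone. For $t\ge t_1$, the right-hand side of (2.13) is decreasing and at most

$$2m\ell e^{-(1+\theta/4)\ell}\le2\beta\ell e^{-\theta\ell/4}\le\beta/4.$$

So $\varphi$ never equals $1/2$ on $[t_1,\infty)$. Being continuous with limit $1$, it exceeds $1/2$ there, and $1-\varphi(t_1)\le\beta/2$. Taking $h=\sqrt\nu$, we find $x$ with $Q(t_1\nu(x))\le\beta/2$.

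Finally, put $C_\theta=(1+\theta)\ell_0$, so that $N\ge(1+\theta)m\ell$. The Poisson sample consists of $T$ independent draws from $\nu(x)$, where $T$ is Poisson with mean $t_1$. For large $\ell_0$, Chebyshev's inequality gives $\Pr[T\le N]\ge1/2$. The failure probability is nonincreasing in the sample size, so with $N$ draws it is at most $2Q(t_1\nu(x))\le\beta$. □

Recall that $v$ is a Fréchet subgradient of $F$ at $z$ if $F(y)\ge F(z)+v^T(y-z)-o(\|y-z\|)$. Part (a) of the last lemma is the usual mollifier argument [10].

LEMMA 2.7. *Let $F$ be locally Lipschitz, let $v$ be a Fréchet subgradient of $F$ at $z$, and let $\eta,R>0$.*

(a) *There is a ball contained in $\mathcal B(z,R)$ on which the average of $\nabla F$ is within $\eta$ of $v$.*

(b) *Suppose that* (2.1) *holds at $z$, and let $\theta$, $\beta$, and $N$ be as in Lemma* 2.6. *There is a ball contained in $\mathcal B(z,R)$ for which the convex hull of $N$ uniformly sampled gradients is within $\eta$ of $v$ with probability at least $1-\beta$.*

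*Proof.* Subtracting a linear function, we may assume $v=0$. Choose $r\le R/2$ and $L>0$ so that, on $\mathcal B(z,2r)$, the function $F$ is $L$-Lipschitz and

$$F(y)\ge F(z)-\tfrac\eta{16}\|y-z\|.$$

In case (b), also require that the left-hand side of (2.1) be at most $\frac\eta{16}\|y-z\|$ almost everywhere on this ball. Fix $0<\epsilon<\min\{r,\eta r/(8L)\}$.

(a) The average $F_\epsilon(x)$ of $F$ over $\mathcal B(x,\epsilon)$ is $C^1$, and its gradient is the average of $\nabla F$. On $\mathcal B(z,r)$ we have $|F_\epsilon-F|\le L\epsilon$. Therefore $F_\epsilon(x)+\eta\|x-z\|$ is larger on the boundary of $\mathcal B(z,r)$ than at $z$. At an interior minimizer, $\|\nabla F_\epsilon(x)\|\le\eta$.

(b) Almost everywhere on $\mathcal B(z,2r)$, we have $\nabla F(y)^T(y-z)\ge-\eta r/4$. For $x\in\mathcal B(z,r)$ and $y$ uniform on $\mathcal B(x,\epsilon)$, set

$$G_x=\nabla F(y)+\frac{3\eta}{4r}(x-z).$$

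Choose a finite set $V\subset\mathbb R^n$ and a continuous partition of unity $\{\chi_u\}_{u\in V}$ on $\mathcal B(0,L+\eta)$, with $\chi_u$ supported in $\mathcal B(u,\eta/4)$. Round $G_x$ to $u$ with probability $\chi_u(G_x)$. The rounded vector is within $\eta$ of $\nabla F(y)$. Its law $\nu_u(x)=\mathbb E\chi_u(G_x)$ is continuous in $x$, by dominated convergence in the integral over $y$.

If $\|x-z\|=r$ and $\nu_u(x)>0$, then

$$u^T(x-z)\ge-\frac{\eta r}4-L\epsilon+\frac{3\eta r}4-\frac{\eta r}4>0.$$

Lemma 2.6 provides a center $x$. Whenever $0$ lies in the convex hull of the independently rounded vectors, it is within $\eta$ of the convex hull of the gradients. □

We can now prove the main theorem. Neither part uses a CQ.

THEOREM 2.8. *Let $x^*$ be a local minimizer of* (P), *and let $\eta_k\downarrow0$ be any positive tolerances.*

(a) *There is an admissible sequence such that, for every $k$,*

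$$\pi_N(x^k,\epsilon_k,\mu^k;\eta_k)\ge\tfrac12\quad\text{whenever}\quad N\ge\min\{32\kappa_k^2,\ 400\sqrt n\,\kappa_k\}.$$

*Here $\kappa_k=L_k/\eta_k$, and $L_k>0$ is any Lipschitz constant of $\mathcal L(\cdot,\mu^k)$ on $\mathcal B(x^k,\epsilon_k)$.*

(b) *Suppose that Assumption* 2.3 *holds, and let $\theta\in(0,1)$ and $\beta\in(0,1/2]$. There is an admissible sequence such that, for every $k$,*

$$\pi_N(x^k,\epsilon_k,\mu^k;\eta_k)\ge1-\beta\quad\text{whenever}\quad N\ge(n+1)\Big[(1+\theta)\ln\frac{n+1}\beta+C_\theta\Big].$$

*The constant $C_\theta$ depends only on $\theta$.*

*Proof.* The multipliers come from the classical quadratic penalty argument; see, e.g., [3]. Let $x^*$ minimize $f$ over the feasible points of $\mathcal B(x^*,\delta)$. For $\rho>0$, let $z_\rho$ minimize

$$P_\rho(y)=f(y)+\tfrac\rho2\|c(y)_+\|^2+\|y-x^*\|^2$$

over that ball. Since $P_\rho(z_\rho)\le f(x^*)$, every cluster point $\bar z$ as $\rho\to\infty$ is feasible and satisfies $f(\bar z)+\|\bar z-x^*\|^2\le f(x^*)$. Hence $z_\rho\to x^*$, and

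$$\rho\|c(z_\rho)_+\|^2\le2(f(x^*)-f(z_\rho))\to0.$$

For each $k$, take $\rho$ so large that $z^k:=z_\rho$ is interior, $\|z^k-x^*\|\le\eta_k/8$, and $\mu^k:=\rho\,c(z^k)_+$ satisfies $0\le(\mu^k)^Tc(z^k)\le\eta_k$. The function $u\mapsto\frac12\|u_+\|^2$ has a $1$-Lipschitz gradient, and $c$ is locally Lipschitz. For $y$ near $z^k$, it follows that

$$0\le P_\rho(y)-P_\rho(z^k)\le\mathcal L(y,\mu^k)-\mathcal L(z^k,\mu^k)+2(z^k-x^*)^T(y-z^k)+O(\|y-z^k\|^2).$$

Thus $v^k=2(x^*-z^k)$ is a Fréchet subgradient of $\mathcal L(\cdot,\mu^k)$ at $z^k$, and $\|v^k\|\le\eta_k/4$.

Choose $R_k>0$, smaller than $\epsilon_{k-1}$ if $k>1$, such that:

- $R_k(1+\|\mu^k\|_\infty)\le1/k$;
- $c_i>0$ on $\mathcal B(z^k,R_k)$ whenever $\mu_i^k>0$;
- $|(\mu^k)^Tc|\le2\eta_k$ on $\mathcal B(z^k,R_k)$.

Any balls $\mathcal B(x^k,\epsilon_k)\subset\mathcal B(z^k,R_k)$ then form an admissible sequence. We select them by Lemma 2.7, with $F=\mathcal L(\cdot,\mu^k)$ and $\eta=\eta_k/4$.

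For (a), the mean sampled gradient has norm at most $\eta_k/2$, and the centered gradients have norm at most $2L_k$. By Lemma 2.4, with probability at least $1/2$, the distance from $0$ to the sampled hull is at most

$$\eta_k/2+2L_k\min\{\sqrt{2/N},\ 100\sqrt n/N\}\le\eta_k.$$

For (b), take $\delta$ small enough that Assumption 2.3 applies at every $z^k$. Then use Lemma 2.7(b) with $N=\lceil N_\theta(n,\beta)\rceil$, and the monotonicity of $\pi_N$. □

*Remark* 2.9. An equality $h=0$ can be written as $h\le0$ and $-h\le0$. If $h$ is semismooth, both functions satisfy (2.1). In part (a), pooling $\lceil\log_2(1/\beta)\rceil$ independent samples of the stated size raises the confidence to $1-\beta$.

Two examples show that both parts of the theorem reject points that the $\epsilon$-ANOC accepts.

*Example* 2.10. Let $f(x)=x_1+|x_1|-x_2$ and $c(x)=x_2-|x_1|$. The origin satisfies the $\epsilon$-ANOC with $x^k=0$ and $\mu^k=1$, because $(0,-1)\in\mathcal G_\epsilon^f(0)$ and $(0,1)\in\mathcal G_\epsilon^c(0)$. However,

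$$\nabla\mathcal L(y,\mu)=\big(1+(1-\mu)\operatorname{sign}y_1,\ \mu-1\big).$$

Every convex combination $v$ of these vectors has $v_1\ge1-|v_2|$, and so $\|v\|\ge1/\sqrt2$. The sampled $\epsilon$-ANOC fails for all sample sizes.

*Example* 2.11. Consider the unconstrained semialgebraic function

$$f(x)=x_1+x_2+2(x_1^2-|x_2|)_++2(x_2^2-|x_1|)_+.$$

Let $K_1=\{|x_2|<x_1^2\}$ and $K_2=\{|x_1|<x_2^2\}$. Almost everywhere in $\mathcal B(0,1/8)$, the gradient is $(1+4x_1,1\pm2)$ on $K_1$, $(1\pm2,1+4x_2)$ on $K_2$, and $(1,1)$ elsewhere. Both $(1,-1)$ and $(-1,1)$ are limits of gradients, so the origin satisfies the $\epsilon$-ANOC.

For $\eta<1/2$, a successful sample from $\mathcal B(x,\epsilon)\subset\mathcal B(0,1/8)$ must contain points $y\in K_1$ and $y'\in K_2$. If the ball contains such points, then $|y_1|\le|y_2'|/8+2\epsilon$ and $|y_2'|\le|y_1|/8+2\epsilon$, which gives $|y_1|\le3\epsilon$. The first coordinate is then at most $5\epsilon$ in absolute value on the ball, so $K_1$ covers an area of at most $100\epsilon^3$ in it. Hence $\pi_N\le32N\epsilon$, and Theorem 2.8(b) rejects the origin.

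## 3. The sampled $\epsilon$-ANOC applied to smooth optimization.

A feasible point $x^*$ is an AKKT point if there are $x^k\to x^*$ and $\mu^k\ge0$ with $\nabla\mathcal L(x^k,\mu^k)\to0$ and $\min\{-c_i(x^k),\mu_i^k\}\to0$ for all $i$. CAKKT adds the requirement $\mu_i^kc_i(x^k)\to0$. PAKKT adds instead that $\mu_i^kc_i(x^k)>0$ for every $i$ such that $\mu_i^k/\|(1,\mu^k)\|_\infty$ has a positive limit.

THEOREM 3.1. *If $f$ and $c$ have locally Lipschitz derivatives, then the sampled $\epsilon$-ANOC implies both CAKKT and PAKKT.*

*Proof.* On $\mathcal B(x^k,\epsilon_k)$, the Lagrangian gradient differs from $\nabla\mathcal L(x^k,\mu^k)$ by $O(\epsilon_k(1+\|\mu^k\|_\infty))$. This tends to zero, so $\nabla\mathcal L(x^k,\mu^k)\to0$. By admissibility, $\min\{-c_i(x^k),\mu_i^k\}=-c_i(x^k)_+\to0$. The products $\mu_i^kc_i(x^k)$ are nonnegative, they are positive when $\mu_i^k>0$, and their sum tends to zero. □

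The $\epsilon$-ANOC, with equality constraints treated as in [15], implies neither condition [15, section 3]. This particular gain comes from the classical penalty argument and does not depend on the sample size.

## 4. Sharpness of the sample sizes.

We first show that the leading constant in Theorem 2.8(b) is optimal as $n\to\infty$, even for convex unconstrained problems. The argument is the coupon collector's bound.

THEOREM 4.1. *For every $n$ there is a convex piecewise linear function, uniquely minimized at $0$, with the following property. For every ball, every $\eta\le1$, and every $\beta\in(0,1/2]$,*

$$\pi_N(x,\epsilon;\eta)\ge1-\beta\quad\Longrightarrow\quad N\ge n\ln\frac{n+1}{2\beta}.$$

*Proof.* Let $f(x)=\max_{0\le i\le n}a_i^Tx$, where the $a_i$ are the vertices of a simplex containing $\mathcal B(0,2)$. Success requires that every $a_i$ be sampled. Let $\lambda_i$ be the probability of $a_i$, and let $U$ be the number of vertices missed. By convexity,

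$$\mathbb EU=\sum_i(1-\lambda_i)^N\ge(n+1)\Big(\frac n{n+1}\Big)^N\ge(n+1)e^{-N/n}.$$

Since $1-\lambda_i-\lambda_j\le(1-\lambda_i)(1-\lambda_j)$, we have $\mathbb EU^2\le\mathbb EU+(\mathbb EU)^2$. Thus $\beta\ge\Pr[U>0]\ge\mathbb EU/(1+\mathbb EU)$, which gives $\mathbb EU\le2\beta$. □

The lower bound for Theorem 2.8(a) must hold for balls of every center and radius. We use oscillations that become finer near each interface, as in the branching construction of Kohn and Müller [16].

THEOREM 4.2. *Let $n\ge2$ and $\kappa\ge64$. There is a $2$-Lipschitz function $f:\mathbb R^n\to\mathbb R$, smooth on an open set of full measure and uniquely minimized at $0$, such that for every ball,*

$$\pi_N(x,\epsilon;2/\kappa)\ge\tfrac12\quad\Longrightarrow\quad N\ge\frac{\min\{\kappa^2,\sqrt n\,\kappa\}}{3000}.$$

*Proof.* Let $d$ be the largest even integer not exceeding $\min\{n,\kappa^2/1024\}$. It is at least half of this minimum. Put

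$$\tau=\frac8{\kappa\sqrt d},\qquad\zeta=\min\Big\{\frac1{2n},\frac{\tau\sqrt d}{10(d+1)}\Big\}.$$

Then $\tau d\le1/4$, and the tolerance $2/\kappa$ equals $\tau\sqrt d/4$.

*A branching sawtooth.* For $l\in\mathbb Z$, $s\in\mathbb R$, and $t\ge0$, define

$$\psi_l(s)=\min_{b\in2^l\mathbb Z}\max\{s-b,\ \tau(b-s)\},\qquad\Psi(s,t)=\inf_{l\in\mathbb Z}\big[\psi_l(s)+(t-2^l)_+\big].$$

Each $\psi_l$ has slopes $1$ and $-\tau$, and $0\le\psi_l\le\min\{\tau2^l,\psi_{l+1}\}$. Consequently, $\Psi$ is $1$-Lipschitz in each variable, $\Psi(0,t)=0$, and

$$0\le\Psi(s,t)\le2\tau t.\tag{4.1}$$

If $t\le2^l<2t$, only the indices $l-1$ and $l$ matter in the infimum. Larger indices give no smaller value, and smaller ones give more than $t/2$.

Let $U^+$ and $U^-$ be the open subsets of $\{t>0\}$ on which $\Psi$ is locally affine with $\partial_s\Psi=1$ and $\partial_s\Psi=-\tau$, respectively. They cover this half-plane except for a subset of countably many lines. Let $T$ be the set of positive heights of those lines that are horizontal.

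*The function.* Set $\Omega_0=\mathbb R^n$. For $i=1,\dots,d$, suppose that $\Omega_{i-1}$ is open and depends only on $x_1,\dots,x_{i-1}$. Choose a smooth $\zeta$-Lipschitz function $\rho_i\ge0$ of these variables that is positive exactly on $\Omega_{i-1}$. A rapidly convergent sum of bump functions will do. Only countably many level sets of $\rho_i$ have positive measure. After multiplying $\rho_i$ by a suitable constant in $(0,1)$, we may therefore assume that $\{\rho_i\in T\}$ is null. Define

$$A_i=\{x:(x_i,\rho_i(x))\in U^+\},\qquad\Omega_i=\{x:(x_i,\rho_i(x))\in U^-\}.$$

By Fubini's theorem, these open sets partition $\Omega_{i-1}$ up to a null set. Let

$$f(x)=\zeta\|x\|+\sum_{i=1}^d\Psi(x_i,\rho_i(x)).$$

This Lipschitz function is uniquely minimized at $0$. Away from $0$, it is smooth on $A_1\cup\dots\cup A_d\cup\Omega_d$. On $A_i$, the terms with index larger than $i$ vanish. Hence $\nabla f$ is within $(d+1)\zeta\le\tau\sqrt d/10$ of

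$$a_i=e_i-\tau\sum_{j<i}e_j\ \text{ on }A_i,\qquad a_0=-\tau\sum_{j\le d}e_j\ \text{ on }\Omega_d.$$

In particular, $f$ is $2$-Lipschitz.

*All but one of the sets $A_i$ are rare in each ball.* Let $\mathcal B$ be a ball of radius $\epsilon$. Call $i$ exceptional if $\mathcal B\subset\Omega_{i-1}$ and $\mathcal B\not\subset\Omega_i$. At most one index is exceptional. We claim that every other index satisfies

$$\operatorname{vol}(A_i\cap\mathcal B)\le2\tau\operatorname{vol}\mathcal B.\tag{4.2}$$

This is clear if $\mathcal B\subset\Omega_i$. Otherwise $\mathcal B\not\subset\Omega_{i-1}$, so $\rho_i\le2\zeta\epsilon$ on $\mathcal B$. On a chord parallel to $e_i$, the function $\rho_i$ is constant. Let the chord have length $\ell$ and meet $A_i$ in length $\ell'$. For almost every chord, (4.1) gives $\ell'-\tau(\ell-\ell')\le2\tau\rho_i$, and hence $\ell'\le\tau\ell+4\tau\zeta\epsilon$. Comparison with an inscribed double cone shows that the projection of $\mathcal B$ along $e_i$ has measure at most $n\operatorname{vol}\mathcal B/(2\epsilon)$. Integrating over the chords and using $2n\zeta\le1$ proves (4.2).

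*The sampled hull.* By (4.2) and Markov's inequality, the probability that at least $d/2$ samples fall in nonexceptional sets $A_i$ is at most $4\tau N$. Outside this event, at most $d/2$ of the sets $A_i$ are visited. Let $v=\sum_i\lambda_ia_i$ be a convex combination of $a_0$ and the vectors of the visited sets.

- If $\lambda_0\ge1/2$, then $v_j\le-\tau/2$ for each unvisited $j\le d$. So $\|v\|\ge\tau\sqrt{d/8}$.
- If $\lambda_0<1/2$, then $\sum_{j\le d}v_j\ge1/2-\tau d\ge\tau d$. So $\|v\|\ge\tau\sqrt d$.

The sampled hull is therefore at distance at least $(8^{-1/2}-0.1)\tau\sqrt d>\tau\sqrt d/4$ from $0$. It follows that $\pi_N\le4\tau N$. If $\pi_N\ge1/2$, then $N\ge\kappa\sqrt d/64$, which implies the stated bound. □

The function in Theorem 4.2 depends on $\kappa$. With a degenerate constraint, one fixed problem defeats all bounded sample sizes.

*Example* 4.3. In $\mathbb R^2$, let $f(x)=-x_1+|x_2|$ and

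$$c(x)=\inf\big\{b^2+(x_1-b)_++(|x_2|-2^{-l})_+:\ l\in\mathbb Z_{\ge0},\ b\in2^{-l}\mathbb Z_{\ge0}\big\}.$$

The function $c$ is Lipschitz. In $\mathcal B(0,1/20)$, write $s=(x_1)_+$ and $t=|x_2|$. Then

$$s^2\le c(x)\le(s+2t)^2.\tag{4.3}$$

The lower bound holds term by term. For the upper bound with $t>0$, choose $t\le2^{-l}<2t$ and $b\in[s,s+2^{-l})$. The case $t=0$ follows by continuity. By (4.3), the origin is feasible and nearby feasible points have $x_1\le0$. So the origin is a strict local minimizer.

For $t>0$, the terms with $b>1$ or $2^{-l}\le t/2$ exceed the upper bound in (4.3). Off the axis $x_2=0$, the function $c$ is therefore locally a minimum of finitely many terms. Almost everywhere, $\partial_1c\in\{0,1\}$ and $x_2\,\partial_2c\ge0$.

Take $\mathcal B(x,\epsilon)\subset\mathcal B(0,R)$ with $R\le1/20$, any $\mu\ge0$, and $\eta<1$. If the ball misses the axis, then $\partial_2\mathcal L$ has constant sign and absolute value at least $1$ on it, so $\pi_N=0$.

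If the ball meets the axis, then $t\le2\epsilon$ on it. Let $s_0\le s_1$ be the values of $s$ at the ends of a horizontal chord. By (4.3), the set $\{\partial_1c=1\}$ meets this chord in length at most $(s_1+4\epsilon)^2-s_0^2\le36\epsilon R$. It thus covers a fraction at most $72R/\pi<23R$ of the ball. Outside this set, $\partial_1\mathcal L=-1$.

In both cases,

$$\pi_N(x,\epsilon,\mu;\eta)\le23RN.$$

Letting $R\to0$ shows that the sampled $\epsilon$-ANOC at this minimizer forces $N_k\to\infty$. Hence Assumption 2.3 cannot be dropped from Theorem 2.8(b).

## 5. Conclusion.

Every local minimizer of a locally Lipschitz problem satisfies a strengthening of the $\epsilon$-ANOC that is tested with finitely many uniformly sampled Lagrangian gradients, and no CQ is needed. For $n\ge2$ and large $\kappa$, the worst-case sample size at confidence $1/2$ has order $\min\{\kappa^2,\sqrt n\,\kappa\}$. For semismooth data, the worst-case size at confidence $1-\beta\ge1/2$ is asymptotic to $n\ln(n/\beta)$ as $n\to\infty$, independently of the tolerance and the multipliers.

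Two questions remain. The centers in Theorem 2.8(b) come from a topological argument, and we do not know how to compute them efficiently. We also do not know whether the simplex of Theorem 4.1 is exactly the worst semismooth case for every $n$ and $N$.
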